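# Weakly non-Hermitian random regular graphs: bulk universality and the fraction of real eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the spectrum of the partially oriented regular graphs of Neri and Metz leaves the real axis. Take a uniformly random $2k$-regular graph on $N$ vertices, with $k\ge2$ fixed, and a uniformly random Eulerian orientation. Give the two directions of each edge the weights $e^{\pm\gamma}$. If $\sqrt N\gamma\to a\in\mathbb C$, we prove that the eigenvalues near any fixed bulk energy have the limiting statistics of a GOE matrix with a weak antisymmetric Gaussian perturbation, whose strength we compute. Real $a$ gives the weakly asymmetric real elliptic ensemble, and imaginary $a$ gives the GOE–GUE crossover. For diffusion with a bias of order $N^{-1/2}$ we obtain the exact limiting fraction of non-oscillating modes. The proof combines recent theorems on the undirected graph with a new Gaussian approximation for Eulerian orientations.

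## Introduction

Random matrices describe complex systems on two levels. The density of eigenvalues depends on the model, whereas correlations between neighbouring eigenvalues are expected to depend only on its symmetries. When a symmetry is weakly broken, the passage from one class to another should be universal as well.

For dense matrices two such crossovers are classical. Pandey and Mehta [2] solved the breaking of time-reversal symmetry. Fyodorov, Khoruzhenko and Sommers [3] discovered the regime of *weak non-Hermiticity*, where imaginary parts are comparable to the level spacing. Efetov [4] found that, for real matrices in this regime, a positive fraction of the eigenvalues stays exactly real. The real Gaussian model was solved by Forrester and Nagao [5]; see also [6]. Universality of weak non-Hermiticity has been proved for dense complex ensembles [7,8].

Neri and Metz [1] introduced a sparse family interpolating between undirected and directed regular graphs. They obtained its eigenvalue density, supported on an ellipse, from cavity equations. Both ends of the family have since been treated rigorously. He and Huang [9] proved the oriented Kesten–McKay law. For the undirected graph, Huang and Yau [10] proved a local law, and GOE bulk statistics were established in the recent preprints of He, Huang and Wang [11] and of OpenAI [12].

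These results do not describe the crossover, and we know of no theorem on weak non-Hermiticity for matrices with a bounded number of entries per row. In the ensemble of [1] the antisymmetric part has only $O(N)$ nonzero entries. They are discrete, and they are tied together by a conservation law at every vertex.

Here we prove bulk universality of both crossovers for this ensemble, at every fixed degree $2k\ge4$ and for asymmetry of order $N^{-1/2}$. As an application we establish Efetov's law for a weakly biased diffusion. The results are stated below and proved in three supplements.

## The ensemble and the reduced matrix

Fix $k\ge2$ and put $d=2k$. Let $\mathcal G$ be a uniformly random simple $d$-regular graph on $N$ vertices. Given $\mathcal G$, let $\sigma$ be uniform among its *Eulerian* orientations, those with $k$ incoming and $k$ outgoing edges at each vertex. Let $M$ be the adjacency matrix of $\sigma$, and set $H=M+M^T$ and $K=M-M^T$. We study the eigenvalues $z_1,\dots,z_N$ of
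$$A=e^{\gamma}M+e^{-\gamma}M^T=\cosh\gamma\,H+\sinh\gamma\,K,\qquad\gamma\in\mathbb C.$$
Up to a scalar factor, this covers all pairs of nonzero weights $A_\pm$ in [1].

For a bulk energy $|E|<2\sqrt{d-1}$, define
$$\rho=\rho(E)=\frac{d\sqrt{4(d-1)-E^2}}{2\pi(d^2-E^2)},\qquad \kappa=\kappa(E)=\frac{d^2-E^2}{d-2}.$$
The first function is the Kesten–McKay density. Let $u_l$ be real orthonormal eigenvectors of $H$, chosen as functions of $\mathcal G$, with eigenvalues $\lambda_l$. Put $x_l=N(\lambda_l-E)$ and $D=\operatorname{diag}(x_l)$. In this basis
$$N(A-E)=\cosh\gamma\,(D+b\,\Xi)+NE(\cosh\gamma-1),\tag{1}$$
where $b=\sqrt N\tanh\gamma$ and $\Xi_{lm}=\sqrt N\,u_l^TKu_m$.

Throughout, $W$ denotes a real antisymmetric matrix with independent standard Gaussian entries above the diagonal. We show that the block of $\Xi$ belonging to levels near $E$ can be replaced by $\sqrt\kappa\,W$, with $W$ independent of the graph. The distant levels produce a shift $-b^2E/2$, which asymptotically cancels the last term of (1). The local problem thus reduces to the matrix $D+b\sqrt\kappa\,W$ on the nearby levels.

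## The local statistics of the spectrum

Let $S_n$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$, independent of $W$. Eigenvalues are counted with algebraic multiplicity, and point processes on $\mathbb C$ carry the vague topology.

**Theorem 1.** *For each $\alpha\in\mathbb C$, the eigenvalues of $nS_n+\alpha W/\sqrt2$ converge in law, as $n\to\infty$, to a point process $\mathcal X_\alpha$. Fix $k\ge2$ and $|E|<2\sqrt{d-1}$. If $\sqrt N\gamma\to a\in\mathbb C$, then*
$$\sum_{j=1}^N\delta_{\pi\rho(E)N(z_j-E)}\ \Longrightarrow\ \mathcal X_{\alpha(E)},$$
*where*
$$\alpha(E)=\pi\rho\,a\sqrt{2\kappa}=a\,d\,\sqrt{\frac{4(d-1)-E^2}{2(d-2)(d^2-E^2)}}.\tag{2}$$

Three cases deserve comment.

*1. Real weights.* For $a>0$, the limit is the weakly asymmetric process of [4,5]. It arises from the real elliptic ensemble with correlation $1-\alpha^2/n$ between transposed entries.

*2. Magnetic phases.* For imaginary $\gamma$ the matrix $A$ is Hermitian, and the limit is the GOE–GUE crossover of [2].

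*3. The conservation law.* With independently oriented edges, the entries of $\Xi$ near $E$ would have asymptotic variance $(d^2-E^2)/d$. The Eulerian constraint multiplies this by $d/(d-2)$.

## Oscillating modes of a biased diffusion

Let a particle jump along the orientation at rate $p_+>0$ and against it at rate $p_->0$. Its generator is $\sqrt{p_+p_-}\,A-k(p_++p_-)$, with $\gamma=\frac12\log(p_+/p_-)$. A mode relaxes without oscillating exactly when its eigenvalue is real.

For $\alpha>0$, Efetov's probability measure on $\mathbb R$ is
$$\eta_\alpha(dy)=\Big(\int_0^1e^{-\alpha^2t^2}dt\Big)\delta_0(dy)+\operatorname{erfc}\Big(\frac{|y|}{\alpha}\Big)\Big(\int_0^1te^{-\alpha^2t^2}\sinh(2t|y|)\,dt\Big)dy.$$
Its mass is one because $\int_{\mathbb R}\operatorname{erfc}(|y|/\alpha)\sinh(2t|y|)\,dy=(e^{\alpha^2t^2}-1)/t$.

**Theorem 2.** *Fix $k\ge2$, and let $\gamma$ be real with $\sqrt N\gamma\to a\in(0,\infty)$. Then, in probability,*
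$$\frac{\#\{j:z_j\in\mathbb R\}}N\longrightarrow\frac1{2a}\sqrt{\frac{d-2}{2\pi}}\int_{-2\sqrt{d-1}}^{2\sqrt{d-1}}\frac{\operatorname{erf}\alpha(E)}{\sqrt{d^2-E^2}}\,dE.\tag{3}$$
*Moreover, the empirical distribution of $(\operatorname{Re}z_j,\,N\operatorname{Im}z_j)$ converges weakly in probability to the law of $(\mathsf E,\,Y/(\pi\rho(\mathsf E)))$. Here $\mathsf E$ has density $\rho$ and, given $\mathsf E$, the variable $Y$ has law $\eta_{\alpha(\mathsf E)}$.*

The limit (3) decreases from one to zero as $a$ grows. For large $a$ it is asymptotic to
$$\frac1a\sqrt{\frac{d-2}{2\pi}}\,\arcsin\frac{2\sqrt{d-1}}d.$$
As $\alpha\to\infty$, the variable $Y/\alpha^2$ becomes uniform on $[-1,1]$. Hence, when $N\to\infty$ and then $a\to\infty$, the rescaled eigenvalue distribution fills the region
$$\frac{|\operatorname{Im}z|}{\gamma^2}\le\frac d{d-2}\sqrt{4(d-1)-(\operatorname{Re}z)^2}.$$
This is the ellipse of Neri and Metz to leading order in $\gamma$, obtained without cavity equations.

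## Conclusions

At fixed degree, a bias of order $N^{-1/2}$ already moves a positive fraction of the spectrum off the real axis. On this scale the bulk statistics are those of a dense Gaussian model, and the graph enters only through $\rho$ and the parameter (2). Our results do not cover fixed asymmetry or the spectral edge. The edge is a natural next question, since it governs the slowest mode of the diffusion.

---

# Supplemental material 1: Fluctuations of a random Eulerian orientation

## Introduction

Positive constants $c,C$ are independent of $N$ and may change from line to line. We write $X\lesssim Y$ for $|X|\le(\log N)^CY$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the Schatten norm. Put
$$h=\lceil\log^2N\rceil,\qquad\ell=2h+1.$$

We regard $\sigma$ as a set of $kN$ of the $dN$ directed edges. A function $f$ of a directed edge is *odd* if it changes sign under reversal. We write $f(\sigma)=\sum_{e\in\sigma}f(e)$, and use the same convention in each argument of a function $q(e,e')$.

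Let $(v_n)_{n\in\mathbb Z}$ be the stationary non-backtracking walk on $\mathcal G$, with expectation $\mathbf E_{\rm nb}$, and let $e_n=(v_n,v_{n+1})$. Define
$$\langle q\rangle=kN\sum_{|n|\le h}\theta_n\,\mathbf E_{\rm nb}\,q(e_0,e_n),\qquad\theta_n=\mathbb P\big(\mathrm{Bin}(h,\tfrac12)\ge|n|\big).\tag{4}$$
For $|n|\le h/4$ we have $1-\theta_n\le e^{-ch}$.

**Proposition 3.** *With probability tending to one, $\mathcal G$ has the following properties. Expectations are over $\sigma$, and the functions may depend on $\mathcal G$.*

*(a) If $f$ is odd and its values are Hermitian matrices of any size, then*
$$\mathbb E\operatorname{tr}f(\sigma)^4\lesssim\Big\|\sum_ef(e)^2\Big\|_2^2.$$

*(b) Let $q$ be real, symmetric and odd in each argument, with $\sum_{e'}q(e,e')^2\le s^2$ for every $e$. Then*
$$\|q(\sigma,\sigma)-\langle q\rangle\|_{L^2}\lesssim\sqrt N\,s.$$

*(c) Let $f=(f_1,\dots,f_p)$ be real and odd, with $p\le N^{o(1)}$ and $\max_{i,e}|f_i(e)|\le N^{-1/2+o(1)}$. Suppose $\langle f_i\otimes f_j\rangle=\delta_{ij}+O(N^{-c})$ uniformly. Then $f(\sigma)$ can be coupled to a standard Gaussian vector $Z$ with $\mathbb E|f(\sigma)-Z|\le N^{-c'}$, for some $c'>0$.*

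The proof uses Stein's method of exchangeable pairs [13], and part (a) follows the matrix argument of [14]. The work lies in constructing a pair that respects the Eulerian constraint and in computing its conditional covariance.

## Directed and non-backtracking walks

A *pairing* $\mathcal T$ matches the $d$ edges at each vertex in pairs. It splits $\mathcal G$ into $\chi=\chi(\mathcal T)$ closed trails. Call it compatible with $\sigma$ if every pair consists of an incoming and an outgoing edge. Each $\sigma$ has $(k!)^N$ compatible pairings, and each $\mathcal T$ has $2^\chi$ compatible orientations.

Given $\sigma$, choose a compatible $\mathcal T$ uniformly. Given $\mathcal G$, the pair $(\sigma,\mathcal T)$ is then uniform on a set of size
$$\sum_{\mathcal T}2^{\chi(\mathcal T)}\ge((d-1)!!)^N.$$
This is the classical lower bound on the number of Eulerian orientations; see [15]. In particular, the law of $\mathcal T$ has density at most $2^\chi$ with respect to the law $\mathbb P_0$ of independent uniform pairings at the vertices.

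We compare this with the directed configuration model. There a uniform permutation $\pi$ of $[N]\times[k]$ produces an edge from the vertex of each slot $s$ to the vertex of $\pi(s)$. Edges meeting in a slot are paired, so $\chi$ is the number of cycles of $\pi$. Each triple $(\mathcal G,\sigma,\mathcal T)$ with $\mathcal G$ simple has probability $(k!)^N/(kN)!$.

There are at least $c\,(dN-1)!!/(d!)^N$ simple $d$-regular graphs [16]. Hence the probability of a triple in our model exceeds its probability in the configuration model by a factor of at most
$$C\,\frac{2^{kN}(kN)!}{(dN-1)!!}\le C\sqrt N.\tag{5}$$

Let $\mathbf E_\sigma$ refer to the walk that starts at a uniform vertex and follows uniformly chosen outgoing edges of $\sigma$. Let $\beta=\beta(\sigma)$ be the probability that it revisits a vertex within $\ell$ steps.

In the configuration model, run $p=\lceil\log N\rceil$ such walks in turn, revealing $\pi$ as needed. As long as a walk has met only new vertices, its next edge is unrevealed. Its starting point and each such step hit a previously seen vertex with probability at most $Cp\ell/N$. So in that model the mean of $\beta^p$ is at most $(Cp\ell^2/N)^p$. The mean of $2^\chi$ there is $kN+1$.

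By (5) and the inequalities of Jensen and Markov, with probability tending to one
$$\mathbb E[2^\chi\mid\mathcal G]\le N^2,\qquad\mathbb E[(N\beta)^4\mid\mathcal G]\lesssim1.\tag{6}$$
With probability tending to one, the second eigenvalue of $H$ is also at most $d-c$ [10]. We fix a graph with these properties for the rest of this supplement.

**Lemma 4.** *Let $Y$ be a real function of paths with $n\le\ell$ steps, invariant under path reversal, with $|Y|\le1$. Then $\|\mathbf E_\sigma Y-\mathbf E_{\rm nb}Y\|_{L^2}\lesssim N^{-1/2}$.*

*Proof.* Let $Z(\mathcal T)$ be the average of $Y$ over the $dN$ paths that start with a directed edge and follow $\mathcal T$. Changing the pairing at one vertex changes $Z$ by at most $C\ell/N$. The bounded differences inequality gives
$$\mathbb P_0(|Z-\mathbb E_0Z|>t)\le2e^{-cNt^2/\ell^2}.$$
The density bound, Cauchy–Schwarz and (6) give $\mathbb P(\mathcal B)\le N\,\mathbb P_0(\mathcal B)^{1/2}$ for every set $\mathcal B$ of pairings. Therefore
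$$\|\mathbb E[Z\mid\sigma]-\mathbb E_0Z\|_{L^2}\le\|Z-\mathbb E_0Z\|_{L^2}\lesssim N^{-1/2}.\tag{7}$$

By reversal invariance, $Z$ is also the average over the paths whose first edge lies in $\sigma$. Given $\sigma$, such a path has the law of the directed walk up to and including its first revisit. Under $\mathbb P_0$, a path from a uniform directed edge similarly agrees with the non-backtracking walk. Thus
$$|\mathbb E[Z\mid\sigma]-\mathbf E_\sigma Y|\le2\beta,\qquad|\mathbb E_0Z-\mathbf E_{\rm nb}Y|\le2\beta_{\rm nb},$$
where $\beta_{\rm nb}$ is the revisit probability of the non-backtracking walk.

When $Y$ is the indicator of a revisit within $\ell$ steps, both differences vanish. In that case (6) and (7) give $\beta_{\rm nb}\lesssim N^{-1/2}$. The lemma follows. ∎

## Reversal of closed trails

The matrix $P=\frac12(1+M/k)$ is doubly stochastic, and $P^TP\le\frac12(1+H/d)$. The spectral gap therefore gives
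$$NP^h(v,v')=1+O(N^{-10})$$
for all $v,v'$ and every Eulerian orientation.

Give a closed walk $\omega=(\omega_t)_{t\in\mathbb Z/\ell\mathbb Z}$ the weight $\mu_\sigma(\omega)=\prod_tP(\omega_t,\omega_{t+1})$. This measure is invariant under rotation of time. Its marginal on $h+1$ consecutive steps is the law of the stationary $P$-walk, up to a factor $1+O(N^{-10})$.

Call $\omega$ a trail if it uses no edge twice. Any two steps lie among $h+1$ consecutive ones, so the non-trails have mass at most $2\ell\beta$. Let $\nu=\nu_\sigma$ be $(dN/\ell)\mu_\sigma$ restricted to trails. Its total mass is $O(N)$.

Write $f(\omega)$ for the sum of $f$ over the edges traversed by $\omega$, so that holding steps contribute nothing. Put $B=1+2dN\ell\beta$; by (6), $\|B\|_{L^4}\lesssim1$. A given step of the stationary $P$-walk traverses $e\in\sigma$ with probability $1/(dN)$. Hence, for every function $f$,
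$$\int f(\omega)\,d\nu=\sum_{e\in\sigma}(1-\epsilon_e)f(e),\qquad0\le1-\epsilon_e\le2,\qquad\sum_e|\epsilon_e|\le B.\tag{8}$$

Next let $q$ be real and odd in each argument. Step $0$ is a move with probability $1/2$, and the number of moves in the next $h$ steps is $\mathrm{Bin}(h,\frac12)$. The same holds for the previous $h$ steps. Rotation invariance gives
$$\int q(\omega,\omega)\,d\nu=kN\sum_{|n|\le h}\theta_n\mathbf E_\sigma q(e_0,e_n)+O(\ell B\max|q|),$$
where the directed walk is extended to a stationary two-sided one. The function $q(e_0,e_n)+q(e_n,e_0)$ is invariant under path reversal. Lemma 4 therefore yields
$$\Big\|\int q(\omega,\omega)\,d\nu-\langle q\rangle\Big\|_{L^2}\lesssim\sqrt N\max|q|.\tag{9}$$

Reversing the edges of a trail produces an Eulerian orientation $\sigma^\omega$. If $\bar\omega$ is the reversed walk, then $(\sigma,\omega)\mapsto(\sigma^\omega,\bar\omega)$ is a weight-preserving involution. Write $\Delta U=U(\sigma^\omega)-U(\sigma)$. For any two functions of the orientation it follows that
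$$\mathbb E\Big[U'\int\Delta U\,d\nu\Big]=-\frac12\,\mathbb E\int\Delta U\,\Delta U'\,d\nu.\tag{10}$$
If $f$ is odd and $U=f(\sigma)$, then $\Delta U=-2f(\omega)$.

## Proof of Proposition 3

**(a)** Put $X=f(\sigma)$, $X'=f(\sigma^\omega)$, $Y=X'-X$ and $V=\sum_ef(e)^2$. From $X'^3-X^3=YX'^2+XYX'+X^2Y$ and Cauchy–Schwarz,
$$\operatorname{tr}Y(X'^3-X^3)\le\tfrac32\operatorname{tr}Y^2(X^2+X'^2).$$
By the involution, the two terms on the right have equal integrals. Also $f(\omega)^2\le\ell\sum_{e\in\omega}f(e)^2$, so (8) gives $\int f(\omega)^2d\nu\le2\ell V$.

Apply (10) entrywise to $X$ and $X^3$. Use (8), Hölder's inequality and $\|f(e)\|_4\le\|V\|_2^{1/2}$. For $m_4=\mathbb E\operatorname{tr}X^4$ this gives
$$m_4\le C\ell\,\|V\|_2\,m_4^{1/2}+\|B\|_{L^4}\|V\|_2^{1/2}m_4^{3/4},$$
which proves (a).

**(b)** For $U=q(\sigma,\sigma)-\langle q\rangle$ we have $\Delta U=-4q(\omega,\sigma)+4q(\omega,\omega)$. Since $|q(e,\sigma)|\le C\sqrt Ns$ and $\max|q|\le s$, equations (8) and (9) give
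$$\Big\|\int\Delta U\,d\nu+4U\Big\|_{L^2}\lesssim\sqrt Ns.$$
The scalar case of (a) gives $\mathbb E\,q(e,\sigma)^2\lesssim s^2$. Consequently
$$\mathbb E\int(\Delta U)^2d\nu\le C\ell\sum_e\mathbb E\,q(e,\sigma)^2+CN\ell^4s^2\lesssim Ns^2.$$
Now (10) with $U'=U$ gives $\|U\|_{L^2}^2\lesssim Ns^2+\sqrt Ns\,\|U\|_{L^2}$, which proves (b).

**(c)** Let $\psi$ have derivatives of orders one to three bounded by $C_\psi$. The function
$$\Theta(x)=-\int_0^\infty\Big(\mathbb E\,\psi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big)-\mathbb E\,\psi(Z)\Big)dt$$
obeys the same bounds and solves $\sum_i(\partial_i^2-x_i\partial_i)\Theta=\psi-\mathbb E\psi(Z)$.

Apply (10) to $f_i(\sigma)$ and $\partial_i\Theta(f(\sigma))$, and sum over $i$. By (8) and Taylor's formula,
$$\mathbb E\sum_if_i(\sigma)\,\partial_i\Theta=\mathbb E\sum_{i,j}\partial_i\partial_j\Theta\int f_i(\omega)f_j(\omega)\,d\nu+O(C_\psi N^{-1/2+o(1)}).$$
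Here we used $|f(\omega)|\le N^{-1/2+o(1)}$ and the bound $O(N)$ on the mass of $\nu$. By (9) and the hypothesis, it follows that
$$|\mathbb E\psi(f(\sigma))-\mathbb E\psi(Z)|\le C_\psi N^{-c}.$$
Gaussian smoothing on scale $\delta$ changes a 1-Lipschitz function by at most $\delta\sqrt p$ and gives $C_\psi\le C\delta^{-2}$. Take $\delta=N^{-c/3}$. Kantorovich duality then provides the coupling. ∎

---

# Supplemental material 2: Derivation of the reduced matrix

## Introduction

Fix a bulk energy $E$ and let $G(z)=(z-H)^{-1}$. Let $G^{\mathbb T}_n(z)$ be the Green function of the infinite $d$-regular tree between vertices at distance $n$. Near $E$, in the closed upper half-plane, it is $O((d-1)^{-n/2})$ and is Lipschitz in $z$ uniformly in $n$. Also
$$G^{\mathbb T}_0(E+i0)=\frac E{2\kappa}-i\pi\rho.\tag{11}$$

We use four results on the undirected graph. The first three hold with probability tending to one.

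**(H1) Delocalization** [10, Theorem 1.4]. For all $l$ and $v$, $Nu_l(v)^2\lesssim1$.

**(H2) Local law** [10, Theorem 4.2 and Proposition 2.1]. Let $\operatorname{Re}z$ lie in a fixed small neighbourhood of $E$, and let $(\log N)^C/N\le\operatorname{Im}z\le1$. Uniformly in such $z$,
$$N^{-1}\operatorname{tr}G(z)-G_0^{\mathbb T}(z)\lesssim N^{-c}+(N\operatorname{Im}z)^{-c}.$$
All but $N^{1-c}$ vertices $v$ are *typical* in the following sense. The ball of radius $c\log N$ about $v$ is a tree, and $G_{vv'}(z)-G^{\mathbb T}_{\operatorname{dist}(v,v')}(z)$ obeys the same bound for every $v'$.

**(H3) Fourth moments** [11, Theorem 1.2]. Let $(v,v')$ be a uniform directed edge. Consider the pairs $\sqrt N(u_l(v),u_l(v'))$ with $\lambda_l$ in a fixed compact bulk interval. All their mixed fourth moments are within $CN^{-c}$ of those of independent centred Gaussian pairs with unit variances and correlations $\lambda_l/d$.

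**(H4) Bulk universality** [11, Theorem 1.1; 12]. The points $\pi\rho x_l$ converge in law to $\mathrm{Sine}_1$, the limit of the spectrum of $nS_n$.

Set
$$L=e^{\sqrt{\log N}},\qquad I=\{l:|x_l|\le L\},\qquad F=\{l:|x_l|>L\}.$$
Thus $L=N^{o(1)}$, while $L$ exceeds every fixed power of $\log N$. By (H2), a subinterval of $[-cN,cN]$ of length $t\ge(\log N)^C$ contains $O(t)$ of the $x_l$. Hence
$$|I|\le CL,\qquad\sum_l\frac1{1+|x_l|}\lesssim1,\qquad\sum_{|x_l|>t}x_l^{-2}\le\frac Ct\quad(L\le t\le N).\tag{12}$$
In this supplement we condition on a graph satisfying (H1)–(H3) and Proposition 3.

## The nearby levels

**Lemma 5.** *There is a coupling with $\mathbb E\|\Xi_{II}-\sqrt\kappa\,W\|_2\le N^{-c}$.*

*Proof.* We have $\Xi_{ij}=f_{ij}(\sigma)$, where
$$f_{ij}(v,v')=\sqrt N\big(u_i(v)u_j(v')-u_i(v')u_j(v)\big)\lesssim N^{-1/2}.$$
For $i,j\in I$ this current is almost conserved:
$$\sum_{v'\sim v}f_{ij}(v,v')=\sqrt N(\lambda_j-\lambda_i)u_i(v)u_j(v)\lesssim LN^{-3/2}.$$
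Since $f_{ij}$ is odd, it follows that
$$\mathbf E_{\rm nb}[f_{ij}(e_{n+1})\mid e_n]=\frac{f_{ij}(e_n)}{d-1}+O(N^{-3/2+o(1)}).$$
For $i<j$ and $i'<j'$ in $I$, (H3) gives
$$kN\,\mathbf E_{\rm nb}f_{ij}(e_0)f_{i'j'}(e_0)=\frac{d^2-E^2}d\,\delta_{ii'}\delta_{jj'}+O(N^{-c}).$$
Finally $\sum_{n\in\mathbb Z}(d-1)^{-|n|}=d/(d-2)$. Therefore
$$\langle f_{ij}\otimes f_{i'j'}\rangle=\kappa\,\delta_{ii'}\delta_{jj'}+O(N^{-c}),$$
and Proposition 3(c) applies to the functions $f_{ij}/\sqrt\kappa$. ∎

The matrix $W$ has its standard law conditionally on $\mathcal G$. We may therefore regard it as a corner of an infinite array independent of $\mathcal G$.

## The distant levels

Define
$$\Gamma=-\sum_{l\in F}\frac{Nu_lu_l^T}{x_l},\qquad\Sigma=-\Xi_{IF}D_F^{-1}\Xi_{FI},$$
so that $\Sigma_{ij}=u_i^TK\Gamma Ku_j$.

**Lemma 6.** *Uniformly in $i,j\in I$, we have $\|\Sigma_{ij}+\frac E2\delta_{ij}\|_{L^2}\le L^{-c}$.*

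*Proof. Step 1: concentration.* For $e=(v,v')$ let $K_e=\delta_v\delta_{v'}^T-\delta_{v'}\delta_v^T$. Let $q$ be the symmetrization of $u_i^TK_e\Gamma K_{e'}u_j$ in $e,e'$. Then $\Sigma_{ij}=q(\sigma,\sigma)$. By (H1) and (12),
$$\Gamma_{vv'}\lesssim1,\qquad\sum_{v'}\Gamma_{vv'}^2\lesssim N/L.$$
Proposition 3(b) applies with $s^2\lesssim(NL)^{-1}$ and gives $\|\Sigma_{ij}-\langle q\rangle\|_{L^2}\lesssim L^{-1/2}$. It remains to compute $\langle q\rangle$.

*Step 2: the entries of $\Gamma$.* Put $\tau_n=\operatorname{Re}G^{\mathbb T}_{|n|}(E+i0)$ and
$$\phi(t)=\frac{\mathbf 1_{|t|>1}}t-\frac t{1+t^2}.$$
This function is odd and is $O((1+|t|)^{-3})$. We have
$$\operatorname{Re}G(E+iL/N)-\Gamma=\frac1L\sum_l\phi(x_l/L)\,Nu_lu_l^T.\tag{13}$$

Convolve $\phi$ with the Poisson kernel of width $\delta=L^{-1/2}$. The resulting change is $O(1)$ within distance $\sqrt\delta$ of $\pm1$, and $O(\sqrt\delta/(1+t^2))$ elsewhere. By (H1) and the counting bound, each entry on the right of (13) changes by $\lesssim L^{-1/4}$. The smoothed entry equals
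$$-\frac1\pi\int\phi(t)\operatorname{Im}G_{vv'}\big(E+L(t+i\delta)/N\big)\,dt.$$

Let $v$ be typical. On $|t|\le L$ the Green function is constant up to $O(L^{-c})$, and $\phi$ integrates to zero. On $L<|t|\le cN/L$ the Green function is bounded, and for larger $|t|$ it is at most $N$. The integral is thus $O(L^{-c})$. Applying (H2) once more on the left of (13),
$$\Gamma_{vv'}=\tau_{\operatorname{dist}(v,v')}+O(L^{-c}).\tag{14}$$

We claim that
$$\mathbf E_{\rm nb}|\Gamma_{v_0v_n}-\tau_n|\le L^{-c}\qquad(0\le n\le\ell).\tag{15}$$
Atypical $v_0$ contribute $\lesssim N^{-c}$. For typical $v_0$, let $n_0=\lfloor c\log N\rfloor$ be the tree radius. If $n\le n_0$, then $\operatorname{dist}(v_0,v_n)=n$ and (14) applies.

If $n>n_0$, then $v_n$ takes each value with conditional probability at most $C(d-1)^{-n_0}$, because the transition matrix on directed edges is doubly stochastic. So $\operatorname{dist}(v_0,v_n)\ge n_0/2$ except with probability $O(N^{-c})$. The decay of $\tau$ and (14) now give (15).

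*Step 3: summation along the walk.* The eigenvalue equation gives
$$N\,\mathbf E_{\rm nb}u_i(v_0)u_j(v_n)=\delta_{ij}\varphi_n(\lambda_i).$$
Here $\varphi_{-n}=\varphi_n$, $\varphi_0=1$, $\varphi_1=\lambda/d$, and $(d-1)\varphi_{n+1}+\varphi_{n-1}=\lambda\varphi_n$ for $n\ge1$. In the bulk, $\varphi_n=\operatorname{Im}G^{\mathbb T}_{|n|}/\operatorname{Im}G^{\mathbb T}_0$. We may therefore evaluate $\varphi_n$ at $E$, with error $O(L/N)$.

Expand the four terms of $u_i^TK_{e_0}\Gamma K_{e_n}u_j$ and use (H1) and (15). This gives
$$\langle q\rangle=\delta_{ij}\,k\sum_{n\in\mathbb Z}y_n+O(L^{-c}),\qquad y_n=\varphi_{n+1}\tau_{n-1}+\varphi_{n-1}\tau_{n+1}-2\varphi_n\tau_n.$$
For $n\ge1$, the sequence $\tau$ satisfies the same recursion as $\varphi$. The two recursions imply $(d-2)y_n=s_{n-1}-s_n$, where
$$s_n=E(\varphi_n\tau_{n+1}+\varphi_{n+1}\tau_n)-2\varphi_n\tau_n-2(d-1)\varphi_{n+1}\tau_{n+1}.$$
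We have $y_{-n}=y_n$, $s_n\to0$ and $d\tau_1=E\tau_0-1$. With (11), the sum is
$$k\sum_ny_n=d\Big(\varphi_1\tau_1-\tau_0+\frac{s_0}{d-2}\Big)=-\kappa\tau_0=-\frac E2.\qquad∎$$

## Application of the Schur complement

Let $\Lambda=\operatorname{diag}\big((1+|x_l|)^{-1/2}\big)_{l\in I}$. By (12), $\|\Lambda\|_2\lesssim1$.

**Proposition 7.** *Fix $r>0$ and let $b$ be bounded. With probability tending to one, the eigenvalues of $D+b\Xi$ in $|w|\le r$ are the zeros, with multiplicity, of*
$$\det\big(w+b^2E/2-D_I-b\sqrt\kappa\,W-\mathcal E(w)\big),$$
*where $\mathcal E$ is analytic and $\sup_{|w|\le r}\|\Lambda\mathcal E(w)\Lambda\|\le L^{-c}$.*

*Proof.* Let $X=|D_F|^{-1/2}\Xi_{FF}|D_F|^{-1/2}$ and $\zeta_v=(|x_l|^{-1/2}u_l(v))_{l\in F}$. Then $iX=f(\sigma)$ for the Hermitian-valued odd function
$$f(v,v')=i\sqrt N(\zeta_v\zeta_{v'}^T-\zeta_{v'}\zeta_v^T).$$
We have $N|\zeta_v|^2\lesssim1$ and $\sum_v\zeta_v\zeta_v^T=|D_F|^{-1}$. Hence $\sum_ef(e)^2\le(\log N)^C|D_F|^{-1}$. Proposition 3(a) and (12) give $\mathbb E\|X\|^4\lesssim L^{-1}$. Thus $\|X\|\le L^{-1/5}$ with probability tending to one.

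On this event a Neumann series gives, for all $|w|\le r$,
$$(w-D_F-b\Xi_{FF})^{-1}=-D_F^{-1}+|D_F|^{-1/2}Q(w)|D_F|^{-1/2},$$
with $Q$ analytic and $\|Q\|\le CL^{-1/5}$. The Schur complement onto $I$ then has the stated form, with
$$\mathcal E=b(\Xi_{II}-\sqrt\kappa W)+b^2(\Sigma+E/2)+b^2\,\Xi_{IF}|D_F|^{-1/2}Q|D_F|^{-1/2}\Xi_{FI}.$$

Lemmas 5 and 6 bound the weighted Hilbert–Schmidt norms of the first two terms. For the third, the scalar case of Proposition 3(a) gives $\mathbb E\,\Xi_{il}^2\lesssim1$ for all $i,l$. Hence $\mathbb E\|\Lambda\Xi_{IF}|D_F|^{-1/2}\|_2^2\lesssim1$ by (12). Markov's inequality completes the proof. ∎

---

# Supplemental material 3: Solving the reduced problem

## Introduction

The reduced matrix has growing dimension, whereas (H4) concerns bounded windows. We bridge this gap by showing that its local spectrum depends on the remote $x_l$ only through two sums.

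Call a sequence of random finite real configurations *admissible* if it converges in law to $\mathrm{Sine}_1$ and, for every $\epsilon>0$,
$$\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\Big|\sum_{|x|>R}x^{-1}\Big|+\sum_{|x|>R}x^{-2}>\epsilon\Big)=0.\tag{16}$$

## The tails of the undirected spectrum

**Lemma 8.** *The configurations $(\pi\rho x_l)_{l\in I}$ are admissible. So are the spectra of $nS_n$.*

*Proof.* We first show that, for every sequence $y\to\infty$ with $y=o(N)$,
$$m(y):=\sum_l\frac1{iy-x_l}\longrightarrow G_0^{\mathbb T}(E+i0)\quad\text{in probability}.\tag{17}$$
For $y\ge L$ this follows from (H2). For $y\le L$ we adapt the switching argument of [11,12].

Put $z=E+iy/N$, $m=m(y)$ and $m'=(zm-1)/d$. Thus $m'$ is the average of $G(z)$ over edges. Choose independent uniform directed edges $(v_1,v_2)$ and $(v_3,v_4)$. We claim that, up to an error $o_{\mathbb P}(1+|m|)$, the entry $G_{v_sv_t}(z)$ equals

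- $m$ if $s=t$;
- $m'$ if $s,t$ label the two ends of one chosen edge;
- $0$ otherwise.

At height $y=L$ the claim follows from (H2). The difference between the two resolvents is $\sum_lc_lNu_lu_l^T$, where
$$|c_l|\le\min\big(2/|iy-x_l|,\ L/x_l^2\big).$$
Terms with $|x_l|>L^2$ contribute $\lesssim1/L$, both to the entries and to their claimed values. For the other terms, condition on the graph. The variables $Nu_l(v_s)u_l(v_t)$ have means $1$, $\lambda_l/d$ or $0$ in the three cases. Their variances are bounded, and their covariances for distinct $l$ are $O(N^{-c})$. This follows from (H3) in the first two cases and from orthogonality in the third. The variance of the sum is therefore at most $C|m|/y+o(1)$, which proves the claim.

With probability $1-O(1/N)$, the four vertices are distinct and span only the two chosen edges. On that event, replacing the edges by $(v_1,v_4),(v_3,v_2)$ is a measure-preserving involution. So the claim also holds for the resolvent $\tilde G$ of the switched graph. Its normalized trace is $m+O(1/y)$, by interlacing.

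Put $p=\delta_{v_1}-\delta_{v_3}$ and $q=\delta_{v_2}-\delta_{v_4}$. The switch subtracts $pq^T+qp^T$ from $H$. The resolvent identity gives
$$p^T\tilde Gq-p^TGq=-(p^TGp)(q^T\tilde Gq)-(p^TGq)(p^T\tilde Gq).$$
Inserting the claim, we obtain
$$m^2-m'^2-m'=o_{\mathbb P}\big((1+|m|)^2\big).$$
At $z=E$ the left side is a quadratic in $m$ with leading coefficient $1-E^2/d^2>0$ and roots $G_0^{\mathbb T}(E\pm i0)$. Since $\operatorname{Im}m<0$, this proves (17).

Now let $R\to\infty$ with $R=o(N)$. Then $\sum_{|x_l|>R}x_l^{-2}\le2|m(R)|/R\to0$ in probability, and
$$\sum_{|x_l|>R}x_l^{-1}=-\operatorname{Re}m(R)+\int\phi\,d\mu_R,\qquad\mu_R=\frac1R\sum_l\delta_{x_l/R}.$$
The Stieltjes transform of $\mu_R$ at $it$ is $m(tR)$. Apply (17) for rational $t>0$, and then Vitali's theorem along almost surely convergent subsequences. This shows that $\mu_R\to\rho\,dt$ vaguely in probability, with $\int(1+t^2)^{-1}d\mu_R$ bounded in probability. Since $\phi$ is odd, piecewise continuous and $O(|t|^{-3})$, its integral tends to zero.

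The limit of $\sum_{|x_l|>R}x_l^{-1}$ is therefore the same for all such sequences $R$, including $R=L$. Subtraction gives (16) for the points in $I$, because $R$ may diverge arbitrarily slowly. Together with (H4), this proves admissibility.

For the GOE, the optimal local law [17] gives $\mathbb E|m(y)+i|^2\le Cy^{-2}+o(1)$ when $y\to\infty$ and $y=o(n)$. This limit has zero real part, so the preceding argument gives (16) for the whole spectrum. ∎

## A determinant bound independent of the dimension

For a finitely supported complex diagonal matrix $g$, put $|g|_*=\max(|\operatorname{tr}g|,\|g\|_2)$. In any finite corner containing its support, define
$$\Phi(g)=\det(1-gW),\qquad\Psi(g)=W\operatorname{adj}(1-gW).$$

**Lemma 9.** *There are absolute constants $\epsilon_0,C>0$ such that, for $|g|_*,|g'|_*\le\epsilon_0$ and all $l,m$,*
$$\|\Phi(g)-\Phi(g')\|_{L^2}+\|\Psi_{lm}(g)-\Psi_{lm}(g')\|_{L^2}\le C|g-g'|_*.$$

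*Proof.* Both functions are polynomials in $g$ with values in $L^2$. By Cauchy's estimate on complex lines, it suffices to bound them on $|g|_*\le2\epsilon_0$.

We first bound $\Phi$ on the larger ball $|g|_*\le\epsilon:=10\epsilon_0$. Odd principal minors of $W$ vanish, so $\Phi=\sum_Sg_S\det W_S$, where $g_S=\prod_{l\in S}g_l$. The expectation $\mathbb E[\det W_S\det W_{S'}]$ depends only on
$$(n_1,n_2,n_3)=(|S\setminus S'|,\,|S'\setminus S|,\,|S\cap S'|).$$
Put $n=n_1+n_2+2n_3$. The inequalities of Hadamard and Hölder give $\mathbb E(\det W_S)^2\le(3|S|)^{|S|}$. So that expectation has modulus at most $(3n)^{n/2}$.

The sum of $g_S\overline{g_{S'}}$ over the pairs with given $(n_1,n_2,n_3)$ is the coefficient of $t_1^{n_1}t_2^{n_2}t_3^{n_3}$ in
$$\prod_l\big(1+t_1g_l+t_2\bar g_l+t_3|g_l|^2\big).$$
For $n\ge1$, take $|t_1|=|t_2|=\sqrt n/\epsilon$ and $|t_3|=n/\epsilon^2$. The inequality
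$$|1+s+s'|\le\exp\big(\operatorname{Re}s+|s|^2/2+|s'|\big)$$
bounds the product by $e^{5n}$. The coefficient is thus at most $e^{5n}(\epsilon/\sqrt n)^n$ in modulus. For small $\epsilon_0$ we conclude that
$$\mathbb E|\Phi|^2\le1+\sum_{n\ge1}(n+1)^2(\sqrt3\,e^5\epsilon)^n\le2.$$

Next, $\Psi_{lm}$ does not depend on $g_l$ or $g_m$. For a general invertible matrix $W$ this follows from $\Psi=\det W\cdot\operatorname{adj}(W^{-1}-g)$, and it extends to all $W$ by continuity. We may therefore set $g_l=g_m=\epsilon_0$. Differentiation gives
$$\frac{\partial\Phi}{\partial g_l}=-\Psi_{ll},\qquad\frac{\partial\Phi}{\partial W_{lm}}=g_lg_m(\Psi_{lm}-\Psi_{ml})\quad(l<m).$$
The function $\Phi$ is affine in $g_l$ and quadratic in the Gaussian variable $W_{lm}$. Its $L^2$ bound therefore bounds both derivatives.

Finally, rotation by $\pi/4$ in the $(l,m)$-plane commutes with $g$ and preserves the law of $W$. So $\frac12(\Psi_{ll}+\Psi_{mm}+\Psi_{lm}+\Psi_{ml})$ has the law of $\Psi_{ll}$. This bounds $\Psi_{lm}+\Psi_{ml}$ and completes the proof. ∎

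## Continuity of the local spectrum

**Proposition 10.** *Let $x^{(N)}$ be admissible and independent of $W$, and let $b_N\to b\in\mathbb C$. Put $D=\operatorname{diag}(x^{(N)})$ and $\Lambda=(1+|D|)^{-1/2}$. On each fixed disc, let $\mathcal E(w)$ be analytic with probability tending to one, and suppose*
$$(1+\|\Lambda\|_2^2)^4\sup_w\|\Lambda\mathcal E(w)\Lambda\|\to0\quad\text{in probability}.$$
*Then the zeros of $\det(w-D-b_NW-\mathcal E(w))$ converge in law. The limiting law depends only on $b$. The matrix $\mathcal E$ may depend on $D$ and $W$.*

*Proof. Step 1: a common probability space.* Order the points by modulus, and order the points $\xi_l$ of $\mathrm{Sine}_1$ likewise. Almost surely their moduli are distinct and nonzero. By (16), the sums $\sum_{|\xi_l|\le R}\xi_l^{-1}$ converge in probability to a function $t(\xi)$. Also by (16), the following convergences hold jointly in law:
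$$x_l^{(N)}\to\xi_l\ \text{ for all }l,\qquad\sum_l(x_l^{(N)})^{-1}\to t(\xi),\qquad\sum_l(x_l^{(N)})^{-2}\to\sum_l\xi_l^{-2}<\infty.$$
By Skorokhod's theorem we may assume they hold almost surely. Use one independent infinite array $W$ for all $N$, and attach $\mathcal E$ according to its conditional law. Now condition on the configurations.

*Step 2: elimination of all but finitely many levels.* Fix $r>0$ and $0<\epsilon<\epsilon_0$. For an even integer $n$, let $J=\{1,\dots,n\}$, and let $O$ be the set of remaining indices. Define
$$g^{(N)}(w)=0_J\oplus b_N(w-D_O)^{-1},$$
padded with zeros.

The sequences $(1/x_l^{(N)})_l$ converge in $\ell^2$, and their sums converge. Moreover
$$\frac1{w-x}=-\frac1x+\frac w{x(w-x)}.$$
For large $n$ it follows that $g^{(N)}$ is Cauchy for $|\cdot|_*$, uniformly on $|w|\le2r$. The partial sums defining $t(\xi)$ converge almost surely along a subsequence. We can therefore choose $n$ so that also $|g^{(N)}|_*\le\epsilon$ there for all large $N$.

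By Lemma 9 and Cauchy's integral formula, $\Phi=\Phi(g^{(N)}(w))$ and each entry of $\Psi$ converge in $L^2$, in the supremum norm on $|w|\le r$. In the same way,
$$\mathbb E\sup|\Phi-1|^2\le C\epsilon^2,\qquad\mathbb E\sup|\Psi_{lm}|^2\le C.$$
Outside an event of probability $O(\epsilon^2)$, the limit of $\Phi$ has modulus at least $3/4$ on this disc. We work on the complement of that event.

Put $T=\Psi/\Phi$. With probability tending to one, the $OO$ block of $w-D-b_NW$ is invertible throughout the disc. Its Schur complement is
$$w-D_J-b_NT_{JJ}(w).\tag{18}$$
This matrix has fixed size and converges uniformly in probability.

*Step 3: the error term.* Let $Z=\Lambda(w-D-b_NW)\Lambda$ and $\lambda=1+\|\Lambda\|_2^2$. With $R_0=(w-D_O)^{-1}$ we have
$$(w-D_O-b_NW_{OO})^{-1}=R_0+b_NR_0T_{OO}R_0,\qquad|R_0|\le C\Lambda_O^2.$$
The entrywise bounds on $W$ and $\Psi$ show that $\|Z\|$ and $\|Z_{OO}^{-1}\|$ are $O_{\mathbb P}(\lambda)$, uniformly on the disc. Subtracting $\mathcal E$ therefore keeps the $OO$ block invertible with probability tending to one. It changes (18) by
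$$O_{\mathbb P}\big(\lambda^4\sup\|\Lambda\mathcal E\Lambda\|\big)=o_{\mathbb P}(1).$$

*Step 4: convergence of the zeros.* The determinant of the limit of (18) is almost surely not identically zero. This is clear for $b=0$. For $b\ne0$, note that neither $\Phi$ nor $T_{JJ}-W_{JJ}$ involves $W_{JJ}$. At $w=0$ the determinant is then a polynomial in $W_{JJ}$ with top-degree part $b^n\det W_{JJ}$. This polynomial is nonzero because $n$ is even.

Hurwitz's theorem now gives convergence of the zeros in $|w|<r$. By Lemma 9, the limits of $\Phi$ and $\Psi$ depend only on $W$, on the $\ell^2$ limit of $g^{(N)}$, and on the limit of its trace. They are thus determined by $(\xi,W,b)$. Letting $\epsilon\to0$ and $r\to\infty$ proves the proposition. ∎

## Proof of Theorem 1

The law of $W$ is invariant under orthogonal conjugation. So we may diagonalize $S_n$ in $nS_n+\alpha W/\sqrt2$ without changing the law of the spectrum. Lemma 8 and Proposition 10, with $\mathcal E=0$, give the existence of $\mathcal X_\alpha$. They identify it as the limit in Proposition 10 with coefficient $\alpha/\sqrt2$.

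For the graph we have $b=\sqrt N\tanh\gamma\to a$. Apply Proposition 7 and pass to the variable $\pi\rho(w+b^2E/2)$. The diagonal configuration is admissible by Lemma 8. The error satisfies the hypothesis of Proposition 10, because $\|\Lambda\|_2\lesssim1$ and $L^{-c}(\log N)^C\to0$. The coefficient of $W$ tends to $\pi\rho a\sqrt\kappa=\alpha(E)/\sqrt2$.

Thus the spectrum of $\pi\rho(D+b\Xi+b^2E/2)$ converges to $\mathcal X_{\alpha(E)}$. In (1) we have $\cosh\gamma\to1$ and $NE(\cosh\gamma-1)\to a^2E/2$. The spectrum of $\pi\rho N(A-E)$ therefore has the same limit. ∎

## Proof of Theorem 2

For $\alpha>0$, Forrester and Nagao [5, Sections 4 and 5] give Pfaffian formulas for the correlations of the real eigenvalues, and of the non-real eigenvalues, of the Gaussian model in even dimension. They also compute the weakly asymmetric limits. We use three consequences of these formulas.

1. The one- and two-point functions are locally bounded, uniformly in $n$, and converge to limits invariant under real translations.
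2. The limiting one-point measure is Efetov's measure $\pi^{-1}dx\,\eta_\alpha(dy)$.
3. The limiting connected two-point functions tend to zero as the real separation grows.

By the first property, first moments of local counts pass to the limit, and the real points of $\mathcal X_\alpha$ are simple. Let $\psi\ge0$ be continuous with compact support, or let $\psi=\mathbf 1_{\{0\}}$. The other two properties and Chebyshev's inequality give
$$\frac1{2R}\sum_{w\in\mathcal X_\alpha,\ |\operatorname{Re}w|\le R}\psi(\operatorname{Im}w)\longrightarrow\frac1\pi\int\psi\,d\eta_\alpha$$
in probability as $R\to\infty$.

Define
$$Z_R(E)=\frac1{2R}\sum_j\psi(N\operatorname{Im}z_j)\,\mathbf 1_{\{N|\operatorname{Re}z_j-E|\le R\}},$$
$$Z(E)=\rho(E)\int\psi\Big(\frac y{\pi\rho(E)}\Big)\,\eta_{\alpha(E)}(dy),$$
with $Z=0$ outside the bulk. By Theorem 1, at each bulk energy $Z_R(E)\to Z(E)$ in probability as $N\to\infty$ and then $R\to\infty$. This includes $\psi=\mathbf 1_{\{0\}}$. Indeed, the spectrum of $A$ is invariant under conjugation, so an eigenvalue converging to a simple real point is eventually real.

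Let $f\ge0$ be continuous with compact support. For fixed $R$,
$$\frac1N\sum_jf(\operatorname{Re}z_j)\,\psi(N\operatorname{Im}z_j)=\int f(E)Z_R(E)\,dE+o(1).$$
Apply bounded convergence to $(Z(E)-Z_R(E))_+$. For each $\epsilon>0$, the left side is then at least $\int fZ\,dE-\epsilon$ with probability tending to one.

Both the empirical measure and its proposed limit have mass one. For $0\le f,\psi\le1$, write $1-f\psi=(1-f)+f(1-\psi)$. Each term is an increasing limit of products of the kind just treated, also when $\psi=\mathbf 1_{\{0\}}$. The lower bounds for these terms give the matching upper bound for $f\psi$.

This proves the weak convergence. It also shows that the fraction of real eigenvalues tends to
$$\int\rho(E)\int_0^1e^{-\alpha(E)^2t^2}\,dt\,dE.$$
Substituting (2) gives (3). ∎
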